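\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\X}{\mathbf{X}}
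\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nH}[1]{\|#1\|_{\HH}}
\newcommand{\nV}[1]{\|#1\|_{\VV}}
\newcommand{\step}[2]{\par\smallskip\noindent\textbf{Step-#1:} \emph{#2}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[HJB equation for SCBF equations: a short proof]
{Viscosity solutions of the Hamilton-Jacobi-Bellman equation for stochastic
convective Brinkman-Forchheimer equations on the torus: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 93E20, 35D40, 49L25; Secondary 76D05}
\keywords{Convective Brinkman-Forchheimer equations, Hamilton-Jacobi-Bellman
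equations, viscosity solutions, comparison principle, heat semigroup}

\begin{abstract}
We consider the finite horizon optimal control of the stochastic convective
Brinkman-Forchheimer (SCBF) equations on $\TT^d$, $d\in\{2,3\}$,
\[
\mathrm{d}\X+[-\mu\Delta\X+(\X\cdot\nabla)\X+\alpha\X+\beta|\X|^{r-1}\X+\nabla p]\dd s
=f(s,a(s))\dd s+\mathrm{d}\W,\quad \nabla\cdot\X=0,
\]
with $\HH^1$-valued additive noise, a force which is bounded in $\HH^1$ and
uniformly continuous in time, and costs of polynomial growth which are uniformly
continuous on $\HH^1$-balls (in the $\LL^2$-metric for the terminal cost). We give
a short proof of the theorem of Gautam and Mohan that the value function is the
unique viscosity solution of polynomial growth of the Hamilton-Jacobi-Bellman
equation, and of their comparison principle. One explicit solution of a heat
equation replaces the Crandall-Ishii lemma, and one semicontinuity argument replaces
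the term-by-term limits in the existence proof. The proof works for all $r>3$, and
for $r=3$ with $4\beta\mu>1$. It thus removes the restriction $r<5$ in three
dimensions and weakens the condition $2\beta\mu\geq1$ in the critical case.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The purpose of this article is to give a short, self-contained proof of the main
results of Gautam and Mohan \cite{GM} on dynamic programming for damped stochastic
Navier-Stokes equations.

\subsection{The model}
Fix $T>0$ and $\mu,\alpha,\beta>0$. The velocity $\X$ and the pressure $p$ of a
randomly forced flow in a porous medium are governed by the SCBF equations
\begin{equation}\label{model}
\left\{
\begin{aligned}
&\mathrm{d}\X+[-\mu\Delta\X+(\X\cdot\nabla)\X+\alpha\X+\beta|\X|^{r-1}\X+\nabla p]\dd s
=f(s,a(s))\dd s+\mathrm{d}\W,\\
&\nabla\cdot\X=0,\qquad \X(t)=y,
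\end{aligned}
\right.
\end{equation}
in $(t,T)\times\TT^d$. Here $a(\cdot)$ is the control and $\W$ is a Wiener process
whose covariance $\Q$ may be degenerate. \emph{Throughout the article we assume}
\begin{equation}\label{range}
d\in\{2,3\},\qquad\text{and either}\quad r>3,\quad\text{or}\quad r=3\ \text{ and }\ 4\beta\mu>1.
\end{equation}

\subsection{The HJB equation}
Let $\cG(y)$ be the divergence-free part of
$-\mu\Delta y+(y\cdot\nabla)y+\alpha y+\beta|y|^{r-1}y$. The minimization of a
running cost $\ell$ plus a terminal cost $g$ leads to the Hamilton-Jacobi-Bellman
(HJB) equation
\begin{equation}\label{HJB}
\cL u-(\cG(y),\D u)+F(t,y,\D u)=0,\quad u(T,\cdot)=g,\qquad\text{where }\
\cL u:=u_t+\tfrac12\Tr(\Q\D^2u),
\end{equation}
with the Hamiltonian
\begin{equation}\label{ham}
F(t,y,p)=\inf_{a\in\UU}\{(f(t,a),p)+\ell(y,a)\}.
\end{equation}

\subsection{Literature survey}
The solvability of \eqref{model} is studied in \cite{Mo,KM}. Viscosity solutions go
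back to Crandall and Lions \cite{CL}. For second order equations, uniqueness usually
rests on the Crandall-Ishii lemma, which is proved with Jensen's lemma and
Alexandrov's theorem \cite{CIL}. Lions \cite{Li} carried it over to Hilbert spaces
by a reduction to finite dimensions, see \cite[Chapter 3]{FGS}. For the 2D
Navier-Stokes equations, mild solutions of the HJB equation were constructed in
\cite{DD}, and the viscosity theory is due to Gozzi, Sritharan and \'Swi\k{e}ch
\cite{GSS1,GSS2}. The work \cite{GM} adapts the method of \cite{GSS2} to
\eqref{model}. Its authors went on to study the deterministic problem \cite{GM2},
large deviations \cite{GM3}, and a deterministic verification theorem, with
$r\leq5$ when $d=3$ \cite{GM4}. We know of no proof of the theorems of \cite{GM}
other than the original one.

\subsection{Comparison with the work \texorpdfstring{\cite{GM}}{[GM]} and our contribution}
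We keep the definition of viscosity solution and the hypotheses on the data from
\cite{GM}. Under \eqref{range} and Hypothesis \ref{hQ} on the noise, we prove:
\begin{itemize}
\item the comparison principle for \eqref{HJB} in the class of polynomial growth,
for every Hamiltonian satisfying Hypothesis \ref{hF} (Theorem \ref{comparison});
\item that under Hypotheses \ref{hf} and \ref{hcost}, the value function is the
unique viscosity solution of \eqref{HJB}-\eqref{ham} in this class
(Theorem \ref{main}).
\end{itemize}
These statements contain \cite[Theorems 5.11 and 6.1]{GM}, as Table \ref{tab} shows.
We do not discuss the infinite horizon variant outlined in \cite[Appendix B]{GM}.

\begin{table}[ht]
\begin{tabular}{|l|c|c|c|}
\hline
& $d=2$, $r>3$ & $d=3$, $r>3$ & $d\in\{2,3\}$, $r=3$\\ \hline
Comparison in \cite{GM} & all $r$ & all $r$ & $2\beta\mu\geq1$\\ \hline
Existence in \cite{GM} & all $r$ & $r<5$ & $2\beta\mu\geq1$\\ \hline
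Both results here & all $r$ & all $r$ & $4\beta\mu>1$\\ \hline
\end{tabular}
\vskip 1mm
\caption{Ranges of the parameters.}\label{tab}
\end{table}

No lemma of \cite{GM} and no theorem on viscosity solutions is used. We also prove
the solvability of the state equation and the dynamic programming principle, which
are quoted in \cite{GM}. Besides textbook analysis and finite-dimensional stochastic
calculus, we rely only on the two standard facts stated in Subsection \ref{facts}.

\subsection{Difficulties, strategies and approaches}
The proofs of the two theorems take about thirty pages in \cite{GM} (Subsection 5.4,
Section 6 and Appendix A). Three observations shorten them.

\emph{The Crandall-Ishii lemma is not needed.} The operator $\cL$ is linear and
commutes with translations. Near a maximum point of the doubled problem, a Lipschitz
function fits between translates of the subsolution and the supersolution. Its heat
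flow, corrected by an affine function of time, is a function $\varphi$ for which
$\cL\varphi$ is \emph{constant}. We test both inequalities with small perturbations
of $\varphi$. The two contact points differ, but the constant cancels
(Lemma \ref{heat}).

\emph{The comparison proof needs no limit in the nonlinear terms.} We apply the
monotonicity of $\cG$ at the contact points themselves. The errors are absorbed by a
single dissipation functional $\cE$, which dominates $\cG$ (Lemma \ref{structure}).

\emph{Existence needs only one-sided limits.} The restriction $r<5$ arises in
\cite{GM} from proving that certain time averages of the absorption term converge.
But $\cE$ has the favourable sign in both viscosity inequalities, so its lower
semicontinuity suffices (Lemma \ref{short}). The same step shows that contact points
belong to $\HH^2$.

Several ingredients are borrowed. The radial test functions and the doubling scheme
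follow \cite{GSS2,GM}. Lemma \ref{structure} repackages estimates well known for this
model \cite{HR,Mo,GM}, and the threshold $4\beta\mu=1$ appears in the regularity
theory of Hajduk and Robinson \cite{HR}. Treating unbounded terms as semicontinuous
functions with infinite values is in the spirit of \cite{Is,FK}. The Lipschitz
envelope is McShane's \cite{Mc}, the use of its heat flow is modelled on the harmonic
replacement of potential theory, and the Galerkin and dynamic programming arguments
are classical. The works closest to Lemma \ref{heat} that we know are \cite{DFKN},
which reads the Crandall-Ishii argument as a synchronous coupling but retains
Jensen's lemma, and \cite{RTZ}, which proves comparison for semilinear path-dependent
equations by probabilistic means, with a different notion of solution.

\subsection{Organization of the paper}
Section \ref{s2} contains everything we need about $\cG$. Section \ref{s3} sets up
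the control problem, and Section \ref{s4} solves the state equation. Dynamic
programming and comparison are proved in Section \ref{s5}, and the main theorem in
Section \ref{s6}.

\section{Functional framework}\label{s2}

\subsection{Function spaces and the linear operator}
Let $\HH$, $\VV$ and $\VV_2$ be the spaces of divergence-free vector fields in
$\LL^2(\TT^d)$, $\HH^1(\TT^d)$ and $\HH^2(\TT^d)$, with no condition on the mean. Let
$(\cdot,\cdot)$ be the $\LL^2$ inner product, $\mathcal{P}$ the orthogonal projection
onto $\HH$, and $\A=-\Delta:\VV_2\to\HH$ the Stokes operator. We write
\[
\Lambda:=\A+\mathrm{I},\qquad (y,x)_{\VV}:=(\Lambda^{1/2}y,\Lambda^{1/2}x),\qquad
\Theta(y):=1+\nV{y}^2,\qquad q:=\frac{r+1}{r}.
\]
Extended by $+\infty$, the function $\Theta$ is lower semicontinuous on $\HH$. The
spectral projection $P_N$ of $\Lambda$ for the eigenvalues at most $N$ has finite
rank, and $\nH{y-P_Ny}\leq N^{-1/2}\nV{y}$. Since $d\leq3$, we have
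$\HH^1\hookrightarrow\LL^4$, and the embeddings $\VV\hookrightarrow\HH$ and
$\VV_2\hookrightarrow\VV\cap\LL^\infty$ are compact.

A \emph{modulus} is a continuous, nondecreasing, subadditive function
$\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. For each $\eta>0$, it satisfies
\begin{equation}\label{modulus}
\omega(s)\leq\eta+C_\eta s,\qquad s\geq0.
\end{equation}

\subsection{The nonlinear operator}
The operator
\[
\cG(y):=\mu\A y+\mathcal{P}[(y\cdot\nabla)y]+\alpha y+\beta\mathcal{P}[|y|^{r-1}y]
\]
maps $\VV_2$ into $\HH$, and $\VV\cap\LL^{r+1}$ into its dual.

\begin{lemma}\label{structure}
There are $c_0,C_0>0$ such that, with
\[
\cE(y):=(\cG(y),\Lambda y)+C_0\nV{y}^2\ \text{ for } y\in\VV_2,\qquad
\cE(y):=+\infty\ \text{ for } y\in\HH\setminus\VV_2,
\]
the following statements hold.

(i) For $x,y\in\VV\cap\LL^{r+1}$,
\begin{equation}\label{mono}
\langle\cG(y)-\cG(x),y-x\rangle\geq c_0\nV{y-x}^2-C_0\nH{y-x}^2.
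\end{equation}

(ii) For $y\in\VV_2$,
\begin{equation}\label{coer}
c_0\big(\nH{\Lambda y}^2+\|y\|_{\LL^{r+1}}^{r+1}\big)\leq\cE(y),\qquad
\nH{\cG(y)}^q\leq C(1+\cE(y)).
\end{equation}

(iii) If $y_n\to y$ in $\HH$ and $\sup_n\cE(y_n)<\infty$, then $y\in\VV_2$,
$y_n\to y$ in $\VV$, $\cG(y_n)\rightharpoonup\cG(y)$ in $\HH$, and
$\cE(y)\leq\liminf_n\cE(y_n)$. The sublevel sets of $\cE$ are compact in $\HH$.
\end{lemma}

\begin{proof}
By \eqref{range}, for small $c>0$ we have
$\frac{\xi^2}{4(\mu-c)}\leq(\beta-c)\xi^{r-1}+C$ for all $\xi\geq0$. Hence
\begin{equation}\label{young}
\xi ab\leq(\mu-c)a^2+(\beta-c)\xi^{r-1}b^2+Cb^2,\qquad \xi,a,b\geq0.
\end{equation}

\noindent\emph{Proof of (i):} Put $z=y-x$ and $w=(x+y)/2$. The convective terms
contribute
\[
\int_{\TT^d}[(w\cdot\nabla)z+(z\cdot\nabla)w]\cdot z=-\int_{\TT^d}(z\cdot\nabla)z\cdot w
\geq-\int_{\TT^d}|w||\nabla z||z|.
\]
For the absorption terms, convexity gives
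\[
(|y|^{r-1}y-|x|^{r-1}x)\cdot z=\tfrac12(|y|^{r-1}+|x|^{r-1})|z|^2
+\tfrac12(|y|^{r-1}-|x|^{r-1})(|y|^2-|x|^2)\geq|w|^{r-1}|z|^2.
\]
Now use \eqref{young} with $(\xi,a,b)=(|w|,|\nabla z|,|z|)$.

\smallskip\noindent\emph{Proof of (ii):} Put
$\mathcal{D}(y)=\int_{\TT^d}|y|^{r-1}(|y|^2+|\nabla y|^2)$. Integration by parts gives
$(|y|^{r-1}y,\Lambda y)\geq\mathcal{D}(y)$ and $((y\cdot\nabla)y,y)=0$. Therefore
\eqref{young} with $(\xi,a,b)=(|y|,|\Delta y|,|\nabla y|)$ yields
$\cE(y)\geq c_0(\nH{\Lambda y}^2+\mathcal{D}(y))$ for small $c_0$ and large $C_0$.
This proves the first bound. The second follows from $q\leq2$ and
\begin{gather*}
\|(y\cdot\nabla)y\|_{\LL^2}^2\leq\nV{y}^2+\mathcal{D}(y),\\
\big\||y|^r\big\|_{\LL^2}^q=\|y\|_{\LL^{2r}}^{r+1}
\leq C\big\||y|^{\frac{r+1}{2}}\big\|_{\LL^4}^2
\leq C\big\||y|^{\frac{r+1}{2}}\big\|_{\HH^1}^2\leq C\mathcal{D}(y).
\end{gather*}

\noindent\emph{Proof of (iii):} By (ii), $y_n\to y$ weakly in $\VV_2$, hence strongly
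in $\VV\cap\LL^\infty$. Thus $\cG(y_n)-\mu\Lambda y_n\to\cG(y)-\mu\Lambda y$ strongly
in $\HH$, while $\Lambda y_n\rightharpoonup\Lambda y$. So
$\cG(y_n)\rightharpoonup\cG(y)$, and in
\[
\cE(y_n)=\mu\nH{\Lambda y_n}^2+(\cG(y_n)-\mu\Lambda y_n,\Lambda y_n)+C_0\nV{y_n}^2
\]
the first term is lower semicontinuous and the others converge. The sublevel sets are
therefore closed in $\HH$, and they are bounded in $\VV_2$.
\end{proof}

\section{Controlled SCBF equations}\label{s3}

Let $\Q$ be a nonnegative self-adjoint trace class operator on $\HH$, and let $\UU$
be a complete separable metric space.

\begin{hypothesis}\label{hQ}
The operator $\A^{1/2}\Q^{1/2}$, and hence $S:=\Lambda^{1/2}\Q^{1/2}$, is
Hilbert-Schmidt.
\end{hypothesis}

\subsection{Admissible class and abstract formulation}
Let $t\in[0,T]$. A \emph{reference probability space} is a complete probability space
with a $\Q$-Wiener process $\W$, $\W(t)=0$, and the augmented filtration of $\W$. The
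class $\mathscr{U}_t$ consists of the progressively measurable $\UU$-valued processes
on all such spaces. Projecting \eqref{model} onto $\HH$, we obtain
\begin{equation}\label{state}
\Y(s)=y+\int_t^s\big[f(\sigma,a(\sigma))-\cG(\Y(\sigma))\big]\dd\sigma+\W(s),\qquad s\in[t,T].
\end{equation}

\begin{hypothesis}\label{hf}
The map $f:[0,T]\times\UU\to\VV$ is bounded and continuous, and $f(\cdot,a)$ is
uniformly continuous, uniformly in $a$.
\end{hypothesis}

\subsection{Stochastic optimal control problem}
For $y\in\VV$, the cost and the value function are
\[
J(t,y;a(\cdot)):=\E\Big[\int_t^T\ell(\Y(s),a(s))\dd s+g(\Y(T))\Big],\qquad
\cV(t,y):=\inf_{a(\cdot)\in\mathscr{U}_t}J(t,y;a(\cdot)).
\]

\begin{hypothesis}\label{hcost}
The functions $\ell:\VV\times\UU\to\R$ and $g:\VV\to\R$ are continuous, and
$|\ell(y,a)|,|g(y)|\leq C(1+\nV{y}^k)$ for some $k$, which we may take to be at least
$1$. For each $\varrho>0$ there is a modulus $\sigma_\varrho$ such that, whenever
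$\nV{x},\nV{y}\leq\varrho$ and $a\in\UU$,
\[
|\ell(y,a)-\ell(x,a)|\leq\sigma_\varrho(\nV{y-x}),\qquad
|g(y)-g(x)|\leq\sigma_\varrho(\nH{y-x}).
\]
\end{hypothesis}

\subsection{Two standard facts}\label{facts}\leavevmode

(a) \emph{It\^o's formula} (\cite[Chapter 4]{DZ}). Let
$\mathrm{d}\Y=b\dd s+\mathrm{d}\W$ in $\HH$, where $b$ is progressively measurable and
almost surely Bochner integrable. If $\varphi$, $\varphi_t$, $\D\varphi$ and
$\D^2\varphi$ are uniformly continuous on bounded subsets of $[t,\tau]\times\HH$, then
$\mathrm{d}\varphi(s,\Y)=[\cL\varphi+(b,\D\varphi)]\dd s+(\D\varphi,\mathrm{d}\W)$ on
$[t,\tau]$.

(b) \emph{Controls are functionals of the noise}
(\cite[Lemma 1.99 and Chapter 2]{FGS}). Every $a(\cdot)\in\mathscr{U}_t$ agrees
$\mathrm{d}s\otimes\PP$-a.e.\ with $\tilde a(s,\W)$, for some $\tilde a$ which is
progressively measurable for the coordinate filtration of
$\Omega_t:=\{\bw\in\mathrm{C}([t,T];\HH):\bw(t)=0\}$.

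\section{Energy estimates and continuous dependence results}\label{s4}

Hypotheses \ref{hQ} and \ref{hf} are in force in this section.

\begin{definition}
Given one path of the noise and one path of the control, a \emph{trajectory} is a
function $\Y\in\mathrm{C}([t,T];\HH)$ with $\int_t^T\cE(\Y)\dd s<\infty$ which
satisfies \eqref{state}. A \emph{solution} is an adapted process whose paths are
almost surely trajectories.
\end{definition}

By \eqref{coer}, the integral in \eqref{state} is then a Bochner integral in $\HH$.

\begin{proposition}\label{stability}
Trajectories $\Y,\X$ starting from $y,x$, with the same noise and control, satisfy
\[
\sup_{s\in[t,T]}\nH{\Y(s)-\X(s)}^2+\int_t^T\nV{\Y(s)-\X(s)}^2\dd s\leq C\nH{y-x}^2.
\]
\end{proposition}

\begin{proof}
The difference $\Z=\Y-\X$ is absolutely continuous in $\HH$, and \eqref{mono} gives
$\frac12\frac{\mathrm{d}}{\mathrm{d}s}\nH{\Z}^2+c_0\nV{\Z}^2\leq C_0\nH{\Z}^2$. Apply
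Gronwall's lemma.
\end{proof}

\begin{remark}
The same inequality holds for weak solutions with paths in
$\mathrm{C}_s\HH\cap\mathrm{L}^2_s\VV\cap\mathrm{L}^{r+1}_s\LL^{r+1}$. Indeed, then
$\Z'\in\mathrm{L}^2_s\VV^*+\mathrm{L}^q_s\LL^q$, and the chain rule follows by
mollifying in space. Trajectories lie in this class by \eqref{coer}. So our solution
is the variational solution of \cite[Definition 4.1]{GM}, and the value functions
coincide.
\end{remark}

Let $m>0$ and let $\fh$ be a positive $\mathrm{C}^1$ function of time. For
$\chi(s,y)=\fh(s)\Theta(y)^m$ we set, as in the proofs of \cite{GM},
\begin{equation}\label{radial}
\begin{aligned}
\D\chi&:=2m\fh\,\Theta^{m-1}\Lambda y &&(y\in\VV_2),\\
\cL\chi&:=\fh'\Theta^m+m\fh\,\Theta^{m-1}\|S\|_{\mathrm{HS}}^2
+2m(m-1)\fh\,\Theta^{m-2}\nH{S^*\Lambda^{1/2}y}^2 &&(y\in\VV).
\end{aligned}
\end{equation}
Note that $S^*\Lambda^{1/2}y=\Q^{1/2}\Lambda y$ for $y\in\VV_2$. For such $y$,
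\begin{equation}\label{split}
\cL\chi+(f(s,a)-\cG(y),\D\chi)=\cR_\chi(s,y,a)-2m\fh\,\Theta^{m-1}\cE,
\end{equation}
where $\cR_\chi:=\cL\chi+2m\fh\,\Theta^{m-1}[C_0\nV{y}^2+(f(s,a),y)_{\VV}]$. On compact
time intervals, $\cR_\chi$ is continuous in $(s,y)$ for the $\VV$-norm, uniformly in
$a$, and $|\cR_\chi|\leq C\Theta^m$.

\begin{proposition}\label{wellposed}
For $y\in\VV$ and $a(\cdot)\in\mathscr{U}_t$, equation \eqref{state} has a unique
solution. For $\tau\in[t,T]$, $m>0$ and $0<\fh\in\mathrm{C}^1([t,\tau])$, it satisfies
\begin{gather}
\E\chi(\tau,\Y(\tau))+2m\,\E\int_t^\tau\fh\,\Theta(\Y)^{m-1}\cE(\Y)\dd s
\leq\chi(t,y)+\E\int_t^\tau\cR_\chi(s,\Y,a)\dd s,\label{energy}\\
\E\Theta(\Y(\tau))^m+\E\int_t^T\Theta(\Y)^{m-1}\cE(\Y)\dd s\leq C_m\Theta(y)^m,\label{moments}\\
\E\nH{\Y(\tau)-y}\leq C\Theta(y)(\tau-t)^{\frac{1}{r+1}}.\label{increment}
\end{gather}
The constants do not depend on $t$, $\tau$, $y$ or the control.
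\end{proposition}

\begin{proof}
Uniqueness follows from Proposition \ref{stability}.

\step{I}{Galerkin bounds.} Let $\Y_N$ be the local solution in $P_N\HH$ of
\[
\mathrm{d}\Y_N=P_N[f-\cG(\Y_N)]\dd s+P_N\mathrm{d}\W,\qquad \Y_N(t)=P_Ny.
\]
It\^o's formula, \eqref{split} and $\|P_NS\|_{\mathrm{HS}}\leq\|S\|_{\mathrm{HS}}$ give
\eqref{energy} for $\Y_N$, with $\tau$ replaced by its minimum with the exit time from
a ball. For $\fh=1$, Gronwall's lemma gives the stopped form of \eqref{moments}, with
$C_m$ independent of $N$ and of the ball. Hence $\Y_N$ does not explode. Enlarging the
ball, we obtain \eqref{energy} and \eqref{moments} for $\Y_N$. By \eqref{coer},
$\cG(\Y_N)$ is bounded in $\mathrm{L}^q((t,T)\times\Omega;\HH)$.

\step{II}{Convergence.} For $M>N$ and $\Z=\Y_M-\Y_N$, It\^o's formula gives
\begin{align*}
\E\nH{\Z(\tau)}^2+2\E\int_t^\tau(\cG(\Y_M)-\cG(\Y_N),\Z)\dd s
&=\nH{(P_M-P_N)y}^2+(\tau-t)\Tr((P_M-P_N)\Q)\\
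&\quad+2\E\int_t^\tau(f-\cG(\Y_N),\Y_M-P_N\Y_M)\dd s.
\end{align*}
The last term is $O(N^{-1/2})$ by Step-I and H\"older's inequality with exponents $q$
and $r+1$. By \eqref{mono} and Gronwall's lemma, $\Y_N$ converges to some $\Y$ in
$\mathrm{C}([t,T];\mathrm{L}^2(\Omega;\HH))\cap\mathrm{L}^2((t,T)\times\Omega;\VV)$.
Fatou's lemma gives \eqref{moments}. It also gives \eqref{energy}, because
$\cR_\chi(s,\Y_N,a)$ converges in measure and is bounded in $\mathrm{L}^2$.

\step{III}{The equation.} Let $e$ be an eigenfunction of $\Lambda$. By Lemma
\ref{structure}(iii), $(\cG(\cdot),e)$ is uniformly continuous on the compact set
$\{\cE\leq j\}\subset\HH$. Both $\Y_N$ and $\Y$ lie in this set outside a subset of
$(t,T)\times\Omega$ of measure at most $C/j$. So $(\cG(\Y_N),e)\to(\cG(\Y),e)$ in
measure, and then in $\mathrm{L}^1$ by the $\mathrm{L}^q$ bound. Thus \eqref{state}
holds almost surely for each $s$, and its right-hand side is a continuous adapted
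version of $\Y$. Finally, \eqref{increment} follows from \eqref{state}, H\"older's
inequality and $\E\int_t^T\nH{\cG(\Y)}^q\dd s\leq C\Theta(y)$.
\end{proof}

\section{Value function and the comparison principle}\label{s5}

\subsection{The dynamic programming principle}

\begin{proposition}\label{value}
Assume Hypotheses \ref{hQ}-\ref{hcost}. Then $|\cV(t,y)|\leq C(1+\nV{y}^k)$, the
function $\cV$ is weakly sequentially continuous on $[0,T]\times\VV$, and for
$t\leq\tau\leq T$,
\begin{equation}\label{DPP}
\cV(t,y)=\inf_{a(\cdot)\in\mathscr{U}_t}
\E\Big[\int_t^\tau\ell(\Y(s),a(s))\dd s+\cV(\tau,\Y(\tau))\Big].
\end{equation}
\end{proposition}

\begin{proof}
The growth bound follows from \eqref{moments}.

\step{I}{Continuity in space.} We use the growth of $\ell$ when one of
$\nV{x},\nV{y}$ is large, and \eqref{modulus} otherwise. This gives, for every
$\eta>0$,
\[
|\ell(y,a)-\ell(x,a)|\leq\eta\big(\Theta(y)^k+\Theta(x)^k\big)+C_\eta\nV{y-x}.
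\]
The same holds for $g$, with $\nH{y-x}$ in the last term. By Proposition
\ref{stability} and \eqref{moments}, for every $\eta>0$ and with a new $C_\eta$,
\begin{equation}\label{contJ}
|J(t,y;a(\cdot))-J(t,x;a(\cdot))|\leq\eta\big(\Theta(y)^k+\Theta(x)^k\big)+C_\eta\nH{y-x},
\end{equation}
uniformly in $t$ and $a(\cdot)$. The function $\cV$ inherits this bound.

\step{II}{Proof of \eqref{DPP}.} By fact (b) and uniqueness, we may work on
$\Omega_t$, with the law of $\W$. Split a path $\bw$ into the independent parts
$\bw_1=\bw|_{[t,\tau]}$ and $\bw_2=\bw|_{[\tau,T]}-\bw(\tau)\in\Omega_\tau$. Then
$\Y(\tau)$ is almost surely a Borel function of $\bw_1$ with values in $\VV$. Freezing
$\bw_1$ turns $a(\cdot)$ into a control $a^{\bw_1}(\cdot)$ on $\Omega_\tau$. By
Fubini's theorem and the uniqueness of trajectories, for almost every $\bw_1$ the
process $\Y|_{[\tau,T]}$ is the solution starting from $\Y(\tau)$ with this control.
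Therefore
\begin{equation}\label{flow}
J(t,y;a(\cdot))=\E\Big[\int_t^\tau\ell(\Y,a)\dd s+J\big(\tau,\Y(\tau);a^{\bw_1}(\cdot)\big)\Big],
\end{equation}
which proves ``$\geq$'' in \eqref{DPP}.

Conversely, fix $\eta>0$. As $b$ runs over the controls on $\Omega_\tau$, the sets
$\{x\in\VV:J(\tau,x;b)<\cV(\tau,x)+\eta\}$ cover $\VV$, and they are open by Step-I.
Since $\VV$ is separable, there are a countable Borel partition $(O_j)$ of $\VV$ and
controls $b_j$ with $J(\tau,\cdot\,;b_j)<\cV(\tau,\cdot)+\eta$ on $O_j$. Given
$a(\cdot)$, replace it after time $\tau$ by $b_j(\cdot,\bw_2)$ on the event
$\{\Y(\tau)\in O_j\}$. Then \eqref{flow} for the new control proves ``$\leq$'' up to
$\eta$.

\step{III}{Continuity in time.} If $\nV{y}\leq\varrho$, then \eqref{DPP},
\eqref{contJ} for $\cV$, \eqref{moments} and \eqref{increment} give
\[
|\cV(t,y)-\cV(\tau,y)|\leq C_\varrho\big(\tau-t+\eta+C_\eta(\tau-t)^{\frac1{r+1}}\big)
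\quad\text{for every }\eta>0.
\]
Weakly convergent sequences in $\VV$ are bounded in $\VV$ and converge in $\HH$. So
this estimate and Step-I prove the weak sequential continuity.
\end{proof}

\subsection{Viscosity solution}
Let $\mathscr{T}$ be the class of $\varphi\in\mathrm{C}^{1,2}((0,T)\times\HH)$ whose
derivatives $\varphi_t$, $\D\varphi$, $\D^2\varphi$ are uniformly continuous on
$I\times\HH$ for each compact interval $I\subset(0,T)$. A \emph{test function} is a sum
$\psi=\varphi+\chi$, where $\varphi\in\mathscr{T}$ and $\chi=\fh\,\Theta^m$ with
$0<\fh\in\mathrm{C}^1(0,T)$ and $m>0$. The derivatives of $\chi$ are given by
\eqref{radial}. Let $F:[0,T]\times\VV\times\HH\to\R$ and $g:\VV\to\R$.

\begin{definition}[\cite{GSS2,GM}]\label{visc}
A weakly sequentially upper semicontinuous function $u:(0,T]\times\VV\to\R$ is a
\emph{viscosity subsolution} of \eqref{HJB} if $u(T,\cdot)\leq g$ and, whenever $\psi$
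is a test function and $u-\psi$ has a global maximum at $(t,y)\in(0,T)\times\VV$, we
have $y\in\VV_2$ and
\begin{equation}\label{sub}
\cL\psi-(\cG(y),\D\psi)+F(t,y,\D\psi)\geq0\quad\text{at }(t,y).
\end{equation}
A weakly sequentially lower semicontinuous function $v:(0,T]\times\VV\to\R$ is a
\emph{viscosity supersolution} if $v(T,\cdot)\geq g$ and, whenever $v+\psi$ has a
global minimum at $(t,y)\in(0,T)\times\VV$, we have $y\in\VV_2$ and
\begin{equation}\label{super}
\cL\psi-(\cG(y),\D\psi)-F(t,y,-\D\psi)\geq0\quad\text{at }(t,y).
\end{equation}
A function with both properties is a \emph{viscosity solution}.
\end{definition}

Our comparison proof uses a single large integer $m$. Both theorems therefore remain
true if the definition allows only $m\geq1$, or only integers $m$.

\subsection{Comparison principle}
The next lemma takes the place of the Crandall-Ishii lemma. It involves neither $\cG$
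nor $F$. Note that a function with compact superlevel sets is upper semicontinuous and
bounded above.

\begin{lemma}\label{heat}
Let $w_1,w_2:(0,T]\times\HH\to[-\infty,\infty)$ have compact superlevel sets
$\{w_i\geq b\}$, $b\in\R$. Let $\eps,\lambda>0$, and suppose that
\begin{equation}\label{Phi}
\Phi:=w_1(t_1,y_1)+w_2(t_2,y_2)-\frac{\nH{y_1-y_2}^2}{2\eps}-\lambda|t_1-t_2|
\end{equation}
has a finite maximum at $(\bar t_1,\bar y_1,\bar t_2,\bar y_2)$ with
$\bar t_1,\bar t_2<T$. Put $\bar p_1=-\bar p_2=(\bar y_1-\bar y_2)/\eps$. Then for each
small $\kappa>0$ there are $\varphi_1,\varphi_2\in\mathscr{T}$ such that
$w_i-\varphi_i$ has a global maximum at a point $(t_i,y_i)\in(0,T)\times\HH$,
\[
\cL\varphi_1(t_1,y_1)+\cL\varphi_2(t_2,y_2)\leq2\kappa(1+\Tr\Q),\qquad
w_i(t_i,y_i)\geq w_i(\bar t_i,\bar y_i)-2,
\]
and $(t_i,y_i,\D\varphi_i(t_i,y_i))\to(\bar t_i,\bar y_i,\bar p_i)$ in
$\R\times\HH\times\HH$ as $\kappa\to0$.
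\end{lemma}

\begin{proof}
Put $\rho=\eps\kappa$. Let $\kappa$ be so small that
$[\bar t_i-\rho,\bar t_i+\rho]\subset(0,T)$, $\kappa\rho\leq\frac12$ and
$\rho\nH{\bar p_i}\leq1$. For $0<h\leq\rho$, let
$\mathcal{O}_h=\{(t,z):|t|\leq h,\ \nH{z}\leq\rho\}$.

\step{I}{A Lipschitz function in between.} On $\mathcal{O}_\rho$ define
\[
\widetilde w_i(t,z):=w_i(\bar t_i+t,\bar y_i+z)-w_i(\bar t_i,\bar y_i)-(\bar p_i,z).
\]
The maximality of $\Phi$ and $\nH{z-z'}\leq2\eps\kappa$ give
\[
\widetilde w_1(t',z')+\widetilde w_2(t,z)\leq\frac{\nH{z-z'}^2}{2\eps}+\lambda|t-t'|
\leq\kappa\nH{z-z'}+\lambda|t-t'|.
\]
Consequently, the function
\[
\phi(t,z):=\sup_{(t',z')\in\mathcal{O}_\rho}
\big\{\widetilde w_1(t',z')-\kappa\nH{z-z'}-\lambda|t-t'|\big\},\qquad (t,z)\in\R\times\HH,
\]
which is $\kappa$-Lipschitz in $z$ and $\lambda$-Lipschitz in $t$, satisfies
\begin{equation}\label{between}
\widetilde w_1\leq\phi\ \text{ and }\ \widetilde w_2\leq-\phi\ \text{ on }\mathcal{O}_\rho,
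\qquad \phi(0,0)=0.
\end{equation}
The sets $\{\widetilde w_i\geq-1\}$ are compact. Let $Z\subset\HH$ be the projection of
their union. It is compact and contains $0$.

\step{II}{Its heat flow.} Since $P_Nz\to z$ uniformly on $Z$, we can take $N$ large,
mollify $\phi(h,\cdot)$ on $P_N\HH$ and compose with $P_N$, to obtain a smooth
$\kappa$-Lipschitz function $\phi_h$ on $\HH$ with bounded derivatives and
\begin{equation}\label{approx}
|\phi_h-\phi(h,\cdot)|<\kappa h\quad\text{on }Z.
\end{equation}
With a $\Q$-Wiener process $\W$ started at time $0$, define for $|t|\leq h$
\[
\varphi(t,z):=\E\phi_h(z+\W(h-t))-\Big(1-\frac th\Big)\E\phi_h(\W(h)).
\]
The first term solves the backward heat equation $\cL u=0$. Hence
\[
\cL\varphi\ \text{is constant},\qquad \nH{\D\varphi}\leq\kappa,\qquad
\varphi(0,0)=0,\qquad \varphi(h,\cdot)=\phi_h,
\]
and $\varphi_t$, $\D\varphi$, $\D^2\varphi$ are bounded and uniformly continuous. The
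Lipschitz bounds, \eqref{approx}, $\phi(0,0)=0$ and $\E\nH{\W(s)}\leq\sqrt{s\Tr\Q}$ give
\begin{equation}\label{close}
|\varphi-\phi|\leq C\sqrt h\quad\text{on }[-h,h]\times Z,
\end{equation}
with $C$ independent of $h$.

\step{III}{Interior contact.} With $t^-=\max\{-t,0\}$, set
\[
\theta(t,z):=\kappa\nH{z}^2+\kappa t+(t^-/h)^2,\qquad
\widetilde\varphi_1:=\theta+\varphi,\qquad \widetilde\varphi_2:=\theta-\varphi.
\]
For small $h$ we have $\widetilde\varphi_i\geq-\kappa h-C\sqrt h-\kappa\rho\geq-1$ on
$\mathcal{O}_h$. So the set of points of $\mathcal{O}_h$ where
$\widetilde w_i\geq\widetilde\varphi_i$ is compact and lies in $[-h,h]\times Z$. It
contains the origin. Thus $\widetilde w_i-\widetilde\varphi_i$ attains a nonnegative
maximum over $\mathcal{O}_h$ at a point $(t,z)$ with $z\in Z$. By \eqref{between},
$\theta\leq|\varphi-\phi|$ at this point. For small $h$, this excludes the boundary of
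$\mathcal{O}_h$:
\begin{itemize}
\item if $t=h$, then $\theta\geq\kappa h$, contrary to \eqref{approx};
\item if $t=-h$ or $\nH{z}=\rho$, then $\theta\geq\min\{1,\kappa\rho^2\}-\kappa h$,
contrary to \eqref{close}.
\end{itemize}
Since $\cL\varphi$ is constant and $\cL\theta\leq\kappa(1+\Tr\Q)$, the values of
$\cL\widetilde\varphi_1$ and $\cL\widetilde\varphi_2$ at the respective maximum points
add up to at most $2\kappa(1+\Tr\Q)$. At these points, also
$\nH{\D\widetilde\varphi_i}\leq\kappa(1+2\rho)$ and $\widetilde w_i\geq-1$.

Now add $(\bar p_i,z)$ and a suitable constant to $\widetilde\varphi_i$, and undo the
translation. The resulting function $\widehat\varphi_i$ touches $w_i$ from above at a
point $(t_i,y_i)$, in a neighbourhood of that point. Take a smooth radial cutoff
$0\leq\zeta_i\leq1$, supported in this neighbourhood and equal to $1$ near $(t_i,y_i)$.
Then $\varphi_i:=\zeta_i\widehat\varphi_i+(1-\zeta_i)\sup w_i$ has all the required
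properties.
\end{proof}

\begin{hypothesis}\label{hF}
There are moduli $\omega$ and $\omega_\varrho$, $\varrho>0$, such that
\begin{align}
|F(t,y,p)-F(t,x,p)|&\leq\omega_\varrho(\nV{y-x})+\omega(\nV{y-x}\nH{p})
&&\text{if }\nV{x},\nV{y}\leq\varrho,\label{F1}\\
|F(t,y,p)-F(t,y,p')|&\leq\omega\big((1+\nV{y})\nH{p-p'}\big),\label{F2}\\
|F(t,y,p)-F(s,y,p)|&\leq\omega_\varrho(|t-s|)&&\text{if }\nV{y},\nV{p}\leq\varrho.\label{F3}
\end{align}
\end{hypothesis}

\begin{theorem}\label{comparison}
Assume \eqref{range} and Hypotheses \ref{hQ} and \ref{hF}. Let $u$ be a viscosity
subsolution and $v$ a viscosity supersolution of \eqref{HJB}, with
$u(t,y),-v(t,y)\leq C(1+\nV{y}^k)$ for some $k\geq0$. Then $u\leq v$ on
$(0,T]\times\VV$.
\end{theorem}

\begin{proof}
Put $u_1=u$, $u_2=-v$, $F_1=F$ and $F_2(t,y,p)=-F(t,y,-p)$. At a global maximum of
$u_i-\psi$, the inequality \eqref{sub} holds with $F_i$ in place of $F$. Suppose that
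the theorem is false. Then there is $\gamma>0$ such that $u_1+u_2-2\gamma/t$ is
positive at some point. Fix an integer $m>k/2$. For $K,\delta>0$ to be chosen, let
\[
\fh(t):=\delta e^{K(T-t)},\qquad \chi:=\fh\,\Theta^m,\qquad w_i:=u_i-\frac\gamma t-\chi,
\]
and $w_i:=-\infty$ for $y\notin\VV$. On a superlevel set of $w_i$, the norm $\nV{y}$ is
bounded and $t$ is bounded away from $0$. As $w_i$ is weakly sequentially upper
semicontinuous on $(0,T]\times\VV$, these sets are compact in $(0,T]\times\HH$.

\step{I}{A strict inequality for $w_i$.} Let $\varphi\in\mathscr{T}$, let
$w_i-\varphi$ have a global maximum at $(t,y)$ with $t<T$, and put $p=\D\varphi(t,y)$.
Definition \ref{visc} applies with $\psi=\varphi+\gamma/t+\chi$, so $y\in\VV_2$. By
\eqref{radial},
\[
\cL\chi-(\cG(y),\D\chi)\leq\fh\big[(C_1-K)\Theta^m-2m\Theta^{m-1}\cE\big].
\]
By \eqref{F2}, \eqref{modulus}, Young's inequality and \eqref{coer},
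\[
F_i(t,y,p+\D\chi)-F_i(t,y,p)\leq\frac{\gamma}{2T^2}+C\fh\,\Theta^{m-\frac12}\nH{\Lambda y}
\leq\frac{\gamma}{2T^2}+\fh\big[C_2\Theta^m+m\Theta^{m-1}\cE\big].
\]
The constants $C_1,C_2$ do not depend on $K$ or $\delta$. We choose $K=C_1+C_2$. Since
$\cL(\gamma/t)\leq-\gamma/T^2$, the viscosity inequality becomes
\begin{equation}\label{strict}
\frac{\gamma}{2T^2}+\delta\cE(y)\leq\cL\varphi(t,y)-(\cG(y),p)+F_i(t,y,p).
\end{equation}
We now fix $\delta$ so small that $M:=\max(w_1+w_2)>0$.

\step{II}{Doubling the variables.} Let $b=\max_i\sup w_i$, and let $\varrho$ bound
$\nV{y}$ on the sets $\{w_i\geq-b-2\}$. For $\eps>0$, put
$\varrho'=\varrho+2\varrho/\eps$ and choose $\lambda\geq1/\eps$ with
$\omega_{\varrho'}(2b/\lambda)\leq\eps$. The function $\Phi$ in \eqref{Phi} attains its
maximum, which is at least $M$, at a point $(\bar t_1,\bar y_1,\bar t_2,\bar y_2)$.
There $w_i\geq-b$, and both penalty terms are at most $2b$. In particular,
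\begin{equation}\label{timepen}
\omega_{\varrho'}(|\bar t_1-\bar t_2|)\leq\eps.
\end{equation}
By compactness, along a sequence $\eps\to0$ the two points $(\bar t_i,\bar y_i)$ have a
common limit $(\hat t,\hat y)$. Upper semicontinuity gives
\[
M+\limsup_{\eps\to0}\frac{\nH{\bar y_1-\bar y_2}^2}{2\eps}\leq(w_1+w_2)(\hat t,\hat y)\leq M.
\]
Hence $\nH{\bar y_1-\bar y_2}^2/\eps\to0$. Moreover $\hat t<T$, because $w_1+w_2<0$ at
time $T$. So $\bar t_1,\bar t_2<T$ for small $\eps$ in the sequence.

\step{III}{The contradiction.} Fix such an $\eps$ and apply Lemma \ref{heat}. Below,
$o(1)$ refers to $\kappa\to0$. Put $z=y_1-y_2$ and $p=z/\eps$. Then
$\nV{y_i}\leq\varrho$ and $\nV{p}\leq\varrho'$, and in $\HH$ we have
$\D\varphi_1(t_1,y_1)=p+o(1)$ and $\D\varphi_2(t_2,y_2)=-p+o(1)$.

Add the two inequalities \eqref{strict}, and replace the gradients by $p$ and $-p$. By
\eqref{coer} and \eqref{F2}, the error is $o(1)(1+\cE(y_1)+\cE(y_2))$. For small
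$\kappa$, the terms containing $\cE$ are absorbed by the left-hand side. Therefore, by
\eqref{mono}, \eqref{F1} and \eqref{F3},
\begin{align*}
\frac{\gamma}{T^2}&\leq-(\cG(y_1)-\cG(y_2),p)+F(t_1,y_1,p)-F(t_2,y_2,p)+o(1)\\
&\leq\frac{C_0\nH{z}^2-c_0\nV{z}^2}{\eps}+\omega_\varrho(\nV{z})
+\omega\Big(\frac{\nV{z}\nH{z}}{\eps}\Big)+\omega_{\varrho'}(|t_1-t_2|)+o(1).
\end{align*}
By \eqref{modulus} and Young's inequality, the terms with $\omega_\varrho$ and $\omega$
add up to at most
\[
\frac{\gamma}{2T^2}+\frac{c_0\nV{z}^2}{\eps}+C\Big(\eps+\frac{\nH{z}^2}{\eps}\Big),
\]
where $C$ is independent of $\eps$ and $\kappa$. Letting $\kappa\to0$ and using
\eqref{timepen}, we arrive at
\[
\frac{\gamma}{2T^2}\leq C\Big(\eps+\frac{\nH{\bar y_1-\bar y_2}^2}{\eps}\Big).
\]
By Step-II, the right-hand side tends to $0$ along the sequence $\eps\to0$. This is a
contradiction.
\end{proof}

\section{Existence and uniqueness of viscosity solutions}\label{s6}

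\begin{theorem}\label{main}
Assume \eqref{range} and Hypotheses \ref{hQ}-\ref{hcost}. Then the value function $\cV$
is a viscosity solution of \eqref{HJB} with the Hamiltonian \eqref{ham}. It is the only
viscosity solution $u$ which satisfies $|u(t,y)|\leq C(1+\nV{y}^k)$ on
$(0,T)\times\VV$ for some $C,k\geq0$.
\end{theorem}

Fix a test function $\psi=\varphi+\chi$, a point $y_0\in\VV$ and an interval
$I=[t_0,t_1]\subset(0,T)$. For $a\in\UU$, define
\[
\mathcal{A}^a\psi(s,y):=\cL\psi+(f(s,a)-\cG(y),\D\psi)\ \text{ if }y\in\VV_2,\qquad
\mathcal{A}^a\psi(s,y):=-\infty\ \text{ if }y\in\VV\setminus\VV_2.
\]
Being uniformly continuous, $\varphi_t$, $\D\varphi$ and $\D^2\varphi$ grow at most
linearly on $I\times\HH$. Let $\Y$ start from $y_0$ at time $t_0$. We take expectations
in It\^o's formula (a) for $\varphi$, as \eqref{coer} and \eqref{moments} permit, and
add \eqref{energy}. In view of \eqref{split}, this gives
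\begin{equation}\label{dynkin}
\E\psi(\tau,\Y(\tau))-\psi(t_0,y_0)\leq\E\int_{t_0}^\tau\mathcal{A}^{a(s)}\psi(s,\Y(s))\dd s,
\qquad\tau\in I.
\end{equation}

\begin{lemma}\label{short}
Let $\Gamma$ be one of the functions
\[
\Gamma_a:=\mathcal{A}^a\psi+\ell(\cdot,a)\quad(a\in\UU),\qquad
\Gamma_*:=\sup_{a\in\UU}\{\mathcal{A}^a\psi-\ell(\cdot,a)\}.
\]
Then, as an inequality in $[-\infty,\infty)$,
\[
\limsup_{s\downarrow t_0}\ \sup_{a(\cdot)\in\mathscr{U}_{t_0}}\E\,\Gamma(s,\Y(s))\leq\Gamma(t_0,y_0).
\]
\end{lemma}

\begin{proof}
By \eqref{split}, on $I\times\VV_2$ we have
\begin{equation}\label{Gamma}
\Gamma=\Xi-(\cG(y),\D\varphi)-2m\fh\,\Theta^{m-1}\cE,
\end{equation}
where $\Xi$ is continuous on $I\times\VV$ and has polynomial growth. For $\Gamma_*$ this
holds because $\cL\varphi+(f,\D\varphi)+\cR_\chi-\ell$ has these properties uniformly in
$a$. By \eqref{coer}, $|(\cG(y),\D\varphi)|\leq C(1+\cE)^{1/q}\Theta^{1/2}$. Since $q>1$,
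Young's inequality gives an exponent $n$ such that
\begin{equation}\label{upper}
\Gamma\leq C\Theta^n-m\fh\,\Theta^{m-1}\cE\quad\text{on }I\times\VV.
\end{equation}

Fix a real number $b>\Gamma(t_0,y_0)$ and $\varrho>0$. We claim that for some $\eta>0$,
\[
\Gamma(s,y)<b\quad\text{whenever}\quad \Theta(y)\leq\varrho,\quad
0\leq s-t_0\leq\eta,\quad \nH{y-y_0}\leq\eta.
\]
Otherwise there are points $(s_j,y_j)\to(t_0,y_0)$ in $I\times\HH$ with
$\Theta(y_j)\leq\varrho$ and $\Gamma(s_j,y_j)\geq b$. By \eqref{upper}, the numbers
$\cE(y_j)$ are bounded. Lemma \ref{structure}(iii) and \eqref{Gamma} then give
$\Gamma(t_0,y_0)\geq b$, which is false.

By the claim, \eqref{moments} and \eqref{increment}, for $s\leq t_0+\eta$ and every
control,
\[
\PP\{\Gamma(s,\Y(s))\geq b\}\leq C\varrho^{-1}+C\eta^{-1}(s-t_0)^{\frac1{r+1}}.
\]
As $\varrho$ is arbitrary, this probability tends to $0$ as $s\downarrow t_0$, uniformly
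in the control. By \eqref{upper} and \eqref{moments}, $(\Gamma(s,\Y(s))-b)^+$ is
uniformly bounded in $\mathrm{L}^2(\Omega)$. By the Cauchy-Schwarz inequality, its
expectation tends to $0$ uniformly. So the upper limit in the statement is at most $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Hypotheses \ref{hf} and \ref{hcost}, the functions $(f(t,a),p)+\ell(y,a)$ satisfy
\eqref{F1}-\eqref{F3} uniformly in $a$, and hence so does their infimum $F$. Uniqueness
follows from Theorem \ref{comparison}. By Proposition \ref{value}, $\cV$ has the required
growth and continuity, and $\cV(T,\cdot)=g$. It remains to test $\cV$.

\smallskip\noindent\textbf{The subsolution property.} Let $\cV-\psi$ have a global
maximum at $(t_0,y_0)$. Fix $a\in\UU$ and use it as a constant control. By \eqref{DPP} and
\eqref{dynkin}, for small $h>0$,
\[
0\leq\E\Big[\int_{t_0}^{t_0+h}\ell(\Y,a)\dd s+\psi(t_0+h,\Y(t_0+h))-\psi(t_0,y_0)\Big]
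\leq\int_{t_0}^{t_0+h}\E\,\Gamma_a(s,\Y(s))\dd s.
\]
Divide by $h$ and let $h\to0$. Lemma \ref{short} gives $\Gamma_a(t_0,y_0)\geq0$. In
particular this value is not $-\infty$, so $y_0\in\VV_2$. The infimum over $a$ yields
\eqref{sub}.

\smallskip\noindent\textbf{The supersolution property.} Let $\cV+\psi$ have a global
minimum at $(t_0,y_0)$. For small $h>0$, choose a control which is $h^2$-optimal in
\eqref{DPP} with $\tau=t_0+h$. By \eqref{dynkin},
\[
-h^2\leq\E\Big[\psi(t_0+h,\Y(t_0+h))-\psi(t_0,y_0)-\int_{t_0}^{t_0+h}\ell(\Y,a)\dd s\Big]
\leq\int_{t_0}^{t_0+h}\E\,\Gamma_*(s,\Y(s))\dd s.
\]
Since Lemma \ref{short} is uniform in the control, we obtain $\Gamma_*(t_0,y_0)\geq0$.
Thus $y_0\in\VV_2$. Because $\sup_a\{(f,\D\psi)-\ell\}=-F(t_0,y_0,-\D\psi)$, this
inequality is \eqref{super}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity
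solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.},
\textbf{27} (1992), 1--67.

\bibitem{CL} M. G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton-Jacobi
equations, \emph{Trans. Amer. Math. Soc.}, \textbf{277} (1983), 1--42.

\bibitem{DD} G. Da Prato and A. Debussche, Dynamic programming for the stochastic
Navier-Stokes equations, \emph{M2AN Math. Model. Numer. Anal.}, \textbf{34} (2000),
459--475.

\bibitem{DZ} G. Da Prato and J. Zabczyk, \emph{Stochastic Equations in Infinite
Dimensions}, second edition, Cambridge University Press, 2014.

\bibitem{DFKN} S. Della Corte, F. Fuchs, R. C. Kraaij and M. Nendel, A comparison
principle based on couplings of partial integro-differential operators, arXiv:2410.19566.

\bibitem{FGS} G. Fabbri, F. Gozzi and A. \'Swi\k{e}ch, \emph{Stochastic Optimal Control
in Infinite Dimension: Dynamic Programming and HJB Equations}, Springer, 2017.

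\bibitem{FK} J. Feng and T. G. Kurtz, \emph{Large Deviations for Stochastic Processes},
American Mathematical Society, 2006.

\bibitem{GM} S. Gautam and M. T. Mohan, Hamilton-Jacobi-Bellman equation and viscosity
solutions for an optimal control problem for stochastic convective Brinkman-Forchheimer
equations, arXiv:2504.05707.

\bibitem{GM2} S. Gautam and M. T. Mohan, Optimal control of convective
Brinkman-Forchheimer equations: Dynamic programming equation and viscosity solutions,
arXiv:2505.07095.

\bibitem{GM3} S. Gautam and M. T. Mohan, A viscosity solution approach to the large
deviation principle for stochastic convective Brinkman-Forchheimer equations,
arXiv:2510.01166.

\bibitem{GM4} S. Gautam and M. T. Mohan, A verification theorem for an optimal control
problem governed by the convective Brinkman-Forchheimer equations, arXiv:2606.27312.

\bibitem{GSS1} F. Gozzi, S. S. Sritharan and A. \'Swi\k{e}ch, Viscosity solutions of
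dynamic-programming equations for the optimal control of the two-dimensional
Navier-Stokes equations, \emph{Arch. Ration. Mech. Anal.}, \textbf{163} (2002), 295--327.

\bibitem{GSS2} F. Gozzi, S. S. Sritharan and A. \'Swi\k{e}ch, Bellman equations
associated to the optimal feedback control of stochastic Navier-Stokes equations,
\emph{Comm. Pure Appl. Math.}, \textbf{58} (2005), 671--700.

\bibitem{HR} K. W. Hajduk and J. C. Robinson, Energy equality for the 3D critical
convective Brinkman-Forchheimer equations, \emph{J. Differential Equations},
\textbf{263} (2017), 7141--7161.

\bibitem{Is} H. Ishii, Viscosity solutions for a class of Hamilton-Jacobi equations in
Hilbert spaces, \emph{J. Funct. Anal.}, \textbf{105} (1992), 301--341.

\bibitem{KM} K. Kinra and M. T. Mohan, Random attractors and invariant measures for
stochastic convective Brinkman-Forchheimer equations on 2D and 3D unbounded domains,
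\emph{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{29} (2024), 377--425.

\bibitem{Li} P.-L. Lions, Viscosity solutions of fully nonlinear second-order equations
and optimal stochastic control in infinite dimensions. III, \emph{J. Funct. Anal.},
\textbf{86} (1989), 1--18.

\bibitem{Mc} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math.
Soc.}, \textbf{40} (1934), 837--842.

\bibitem{Mo} M. T. Mohan, Stochastic convective Brinkman-Forchheimer equations,
arXiv:2007.09376.

\bibitem{RTZ} Z. Ren, N. Touzi and J. Zhang, Comparison of viscosity solutions of
semi-linear path-dependent PDEs, arXiv:1410.7281.

\end{thebibliography}

\end{document}
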